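\documentclass{article}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,parskip}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of asymptotic normality for\\ cross-fitted group average treatment effects}}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short proof of the main theorem of Zimmert and Lechner (2019). The theorem states that a kernel regression of cross-fitted doubly robust scores behaves as if the nuisance functions were known, and is asymptotically normal. We write the estimation error in terms of three sums and compute two moments for each. A two-term identity for the score supplies both first-stage moments at once. The only limit theorem cited, apart from Slutsky's lemma, is that of Lindeberg and Feller. The rate conditions are unchanged, and the supremum norm bound on the errors of the outcome regressions turns out to be unnecessary. We also spell out the regularity conditions that the original proof uses tacitly and show that they cannot be omitted.
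\end{abstract}

\textbf{JEL classification:} C14, C21\\
\textbf{Keywords:} group average treatment effects, cross-fitting, double robustness, kernel regression

\section{Introduction}

Applied researchers often want to know how a causal effect varies with a few characteristics, while credible identification forces them to control for very many. A common solution has two steps. Machine learning is used to construct an augmented inverse probability weighted (AIPW) score for each observation, and the scores are then smoothed over the characteristics of interest. Zimmert and Lechner (2019, Theorem 1), henceforth ZL, show that the first step does not affect the limit distribution of the resulting estimator of the group average treatment effect (GATE). Their conditions tie the bandwidth to the $L_2$ errors of the learners.\footnote{ZL also average the estimated GATEs to obtain the population average effect. That by-product rests on further high-level conditions and is not treated here.}

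The approach has a long history. The score goes back to Robins, Rotnitzky and Zhao (1994) and Hahn (1998). Abrevaya, Hsu and Lieli (2015) smooth inverse probability weighted outcomes, and Lee, Okui and Whang (2017) smooth AIPW scores with parametric first stages. Building on the cross-fitting framework of Chernozhukov et al.\ (2018), Semenova and Chernozhukov (2021) study series second stages, and Fan, Hsu, Lieli and Zhang (2022) develop uniform inference for local linear ones. The work closest to ours is by Kennedy (2023), who compares general second stages with their oracle versions, and by Chernozhukov, Newey and Singh (2023), who give a finite sample Gaussian approximation for localized functionals. Recently, Wen, Dahabreh and Chiu (2026) use the first-stage rate conditions of ZL for a local linear estimator in nested trials.

We contribute a complete proof of the theorem of ZL that takes little more than a page. Its starting point is to replace the nuisance functions in the score one after the other, beginning with the propensity score. The error of the score is then a multiple of the true outcome residual plus a multiple of the estimated treatment residual. Its mean and its $L_2$ norm can both be read off this expression, for the two treatment arms together. The first-stage remainder is therefore bounded in one piece. We also keep the numerator of the oracle regression in one piece, so that no limit theory for kernel regression has to be imported.

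Section \ref{sec:method} sets up the problem and Section \ref{sec:results} states the theorem. Section \ref{sec:examples} illustrates the role of the regularity conditions and compares the argument with earlier ones. Section \ref{sec:conclusion} concludes. Appendix \ref{app:proof} contains the whole proof, and Appendix \ref{app:ass} matches our assumptions with those of ZL.

\section{Methodology}\label{sec:method}

\subsection{Notation}

The data are $N$ independent copies $W_i$ of $W=(Y,D,X)$, where $Y$ is an outcome, $D\in\{0,1\}$ a treatment and $X$ a vector of covariates. The potential outcomes $Y^0$ and $Y^1$ are integrable. A subvector $Z$ of $X$ has fixed dimension $\lambda_Z$ and Lebesgue density $f$. The law of $W$, and with it the dimension of $X$, may change with $N$. The letter $C$ stands for finite constants that do not depend on $N$. We write
\begin{align*}
p(X)=\E[D|X],\qquad m_d(X)=\E[Y|X,D=d],\qquad U=Y-m_D(X),
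\end{align*}
and usually suppress the argument $X$. By construction, $\E[U|X,D]=0$.

\subsection{Parameter identification}

The target is the GATE $\tau(z)=\E[Y^1-Y^0|Z=z]$ at a fixed point $z$.

\begin{assumption}[Selection on observables]\label{ass:id}
The treatment does not affect $X$, the observed outcome is $Y=Y^D$, and $(Y^0,Y^1)$ is independent of $D$ given $X$. For some constant $c>0$, we have $c\le p(X)\le 1-c$.
\end{assumption}

The AIPW score is
\begin{align}\label{eq:score}
\psi(W,p,m_0,m_1)=m_1-m_0+\alpha(p)(Y-m_D),\qquad \alpha(p)=\frac{D}{p}-\frac{1-D}{1-p}.
\end{align}
We write $\psi$ for its value at the true nuisance functions. Since $\E[\psi|X]=m_1-m_0=\E[Y^1-Y^0|X]$, we have $\E[\psi|Z]=\tau(Z)$.

\section{Main results}\label{sec:results}

\subsection{The estimator}

For a kernel $K$ and a deterministic bandwidth $h=h_N$, put
\begin{align*}
n=Nh^{\lambda_Z},\qquad k=K\Big(\frac{Z-z}{h}\Big),\qquad \hat f(z)=\frac1n\sum_{i=1}^Nk_i.
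\end{align*}
A subscript $i$ indicates evaluation at $W_i$, and $n$ is the effective sample size. Procedure 1 describes the estimator of ZL.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Procedure 1.} Cross-fitted kernel estimator of the GATE
\begin{enumerate}
\item Independently of the data, partition $\{1,\dots,N\}$ into a fixed number of folds $\mathcal I_1,\dots,\mathcal I_L$.
\item For each $l$, learn $\hat p_l$, $\hat m_{0,l}$ and $\hat m_{1,l}$ from the observations outside $\mathcal I_l$. For $i\in\mathcal I_l$, set $\hat\psi_i=\psi(W_i,\hat p_l,\hat m_{0,l},\hat m_{1,l})$.
\item Report $\hat\tau(z)=\sum_{i=1}^Nk_i\hat\psi_i\big/\sum_{i=1}^Nk_i$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Asymptotic results}

We measure the quality of the learners as ZL do.

\begin{definition}[First-stage rates]
Let $\mathcal P$, $\mathcal M_0$ and $\mathcal M_1$ be nonrandom sets of functions, depending on $N$, that contain the respective estimates from all folds with probability tending to one. With $\|\cdot\|_2$ denoting the $L_2$ norm under the law of $W$, put
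\begin{align*}
\epsilon_p=\sup_{p^*\in\mathcal P}\|p^*-p\|_2,\qquad
\epsilon_{m_d}=\sup_{m_d^*\in\mathcal M_d}\|m_d^*-m_d\|_2,\qquad
\epsilon_{\max}=\max\{\epsilon_p,\epsilon_{m_0},\epsilon_{m_1}\}.
\end{align*}
\end{definition}

In the following conditions, $r\ge1$ is an integer and $B$ is an open ball centered at $z$.\footnote{When the law changes with $N$, the ball, the bounds and the limit in $M$ in Assumption \ref{ass:mom} are uniform in $N$. The functions $f$ and $v$ determine the limit variance, so we write them without an index. The proof is the same if they vary with $N$, provided that $f_N(t_N)\to f(z)$ and $v_N(t_N)\to v(z)$ whenever $t_N\to z$.}

\begin{assumption}[Kernel and smoothness]\label{ass:kernel}~
\begin{itemize}
\item[(i)] $K$ is bounded and of order $r$: $\int(1+|u|^r)|K(u)|\,du<\infty$, and $\int q(u)K(u)\,du=q(0)$ for every polynomial $q$ of degree less than $r$.
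\item[(ii)] $f$ is bounded and $f(z)>0$. On $B$, both $f$ and $\tau$ have bounded continuous derivatives up to order $r$.
\end{itemize}
\end{assumption}

\begin{assumption}[Second moments]\label{ass:mom}
Let $V=\psi-\tau(z)$ and $v(t)=\E[V^2|Z=t]$.
\begin{itemize}
\item[(i)] $\E[U^2|X]\le C$ and $\E[\psi^2|Z]\le C$.
\item[(ii)] $v$ is continuous at $z$, and $\sup_{t\in B}\E[V^2\ind\{|V|>M\}|Z=t]\to0$ as $M\to\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}[Estimated overlap]\label{ass:overlap}
Every $p^*\in\mathcal P$ satisfies $c\le p^*(X)\le1-c$.
\end{assumption}

\begin{assumption}[Coupled rates]\label{ass:rates}
As $N\to\infty$,
\begin{itemize}
\item[(i)] $h\to0$ and $n\to\infty$,
\item[(ii)] $\sqrt n\,h^r\to0$,
\item[(iii)] $h^{-\lambda_Z/2}\epsilon_{\max}\to0$,
\item[(iv)] $\sqrt N\,h^{-\lambda_Z/2}\epsilon_p(\epsilon_{m_0}+\epsilon_{m_1})\to0$.
\end{itemize}
\end{assumption}

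Assumption \ref{ass:rates} is exactly the rate condition of ZL. Assumptions \ref{ass:id}, \ref{ass:kernel} and \ref{ass:mom}(i) follow from their listed hypotheses. Assumptions \ref{ass:mom}(ii) and \ref{ass:overlap} record conditions that enter their proof without being listed, and without which the theorem fails (see Section \ref{sec:counter} and Appendix \ref{app:ass}).

\begin{theorem}[Zimmert and Lechner, 2019]\label{thm:gate}
Let Assumptions \ref{ass:id}--\ref{ass:rates} hold. Then
\begin{align}\label{eq:linear}
\sqrt n\,\big(\hat\tau(z)-\tau(z)\big)=\frac1{\sqrt n}\sum_{i=1}^N\frac{k_i}{\hat f(z)}\big(\psi_i-\tau(z)\big)+o_p(1)
\end{align}
and
\begin{align}\label{eq:normal}
\sqrt n\,\big(\hat\tau(z)-\tau(z)\big)\to_d\mathcal N\left(0,\ \frac{v(z)\int K(u)^2\,du}{f(z)}\right).
\end{align}
The expansion \eqref{eq:linear} does not require Assumption \ref{ass:mom}(ii).
\end{theorem}

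The proof considers three sums: the denominator, the oracle numerator and the first-stage remainder. Table \ref{tab:moments} lists the two moments that we compute for each. Two entries determine the limit variance. The other four vanish, one for each part of Assumption \ref{ass:rates}.

\begin{table}[ht]
\centering
\caption{The moments computed in the proof}\label{tab:moments}
\medskip
\begin{tabular}{llll}
\toprule
Sum & Summand $\xi$ & $N\E[\xi]$ & $N\E[\xi^2]$\\
\midrule
Denominator & $k/n$ & $f(z)+o(1)$ & $O(1/n)$\\[2pt]
Oracle numerator & $kV/\sqrt n$ & $O(\sqrt n\,h^r)$ & $f(z)v(z)\int K^2+o(1)$\\[2pt]
Remainder & $k(\psi^*-\psi)/\sqrt n$ & $O\big(\sqrt N h^{-\lambda_Z/2}\epsilon_p(\epsilon_{m_0}+\epsilon_{m_1})\big)$ & $O(h^{-\lambda_Z}\epsilon_{\max}^2)$\\
\bottomrule
\end{tabular}

\smallskip
{\small Here $\psi^*$ is the score at fixed nuisance functions from $\mathcal P\times\mathcal M_0\times\mathcal M_1$.}
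\end{table}

\section{Illustrative examples and comparison}\label{sec:examples}

\subsection{The role of the regularity conditions}\label{sec:counter}

Some continuity of $v$ is needed for \eqref{eq:normal} to have a meaning, since a conditional expectation can be altered at a single point. Two examples show that the other unlisted conditions cannot be dropped either. They play no part in the proof.

Let $X=Z$ be uniform on $[-1,1]$, let $z=0$, and let $D$ be an independent fair coin. Let $Y^0=0$, and let $Y^1$ have conditional mean zero and variance one given $Z$. Then $m_0=m_1=\tau=0$, $\psi=2DY^1$ and $v=2$. Take $\hat m_0=\hat m_1=0$, $r=2$ and $h=N^{-1/4}$, and let $K$ be a smooth symmetric density supported on $[-1,1]$ with $K(0)>0$. On $[-1,1]$, the estimator $\hat f$ is uniformly within $o_p(1)$ of its mean, which is at least $1/4$. In both examples the listed hypotheses of ZL hold, the lower bound on $\hat f$ with probability tending to one.

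\textit{Estimated overlap.} Let $Y^1=\pm1$. Set $\hat p(x)=1/N$ for $|x|\le1/N$ and $\hat p(x)=1/2$ elsewhere, so that $\epsilon_p\le N^{-1/2}$. With probability tending to $e^{-1/2}/2$, exactly one treated observation has $|Z_i|\le1/N$. On this event $n^{-1/2}|\sum_ik_i(\hat\psi_i-\psi_i)|$ is of exact order $N/\sqrt n=N^{5/8}$. Both \eqref{eq:linear} and \eqref{eq:normal} fail.

\textit{Uniform integrability.} Let $\hat p=1/2$. Given $Z=t\ne0$, let $Y^1=\pm t^{-2}$ with probability $t^4/2$ each, and $Y^1=0$ otherwise. The expected number of observations with $|Z_i|\le h$ and $Y_i^1\neq0$ is $Nh^5/5\to0$. Hence $\hat\tau(0)=0$ with probability tending to one, although the variance in \eqref{eq:normal} is positive.

\subsection{Comparison with other proofs}

ZL separate the first-stage remainder into its mean and a centered part. They expand the mean in G\^ateaux derivatives, appealing to a supremum norm bound for the terms beyond second order. The centered part requires a second calculation, carried out arm by arm. In our proof the identity \eqref{eq:identity} replaces both calculations. It involves only the true outcome residual, so no uniform bound on $\hat m_d-m_d$ is called for.

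The shortest earlier route that we know of joins two arguments. The first expands the error of the score exactly into two linear terms and a product term, and bounds the three resulting sums separately, as in Chernozhukov, Newey and Singh (2023). The second is the textbook limit theorem for kernel regression (Pagan and Ullah, 1999, Chapter 3), whose proof treats the noise, the smoothing error and the denominator separately. Written out, this route has six sums to control where ours has three. In particular, we need no bound on the fluctuations of the smoothing error. Kennedy (2023) computes the conditional bias of the score exactly, but takes consistency of the estimated score as a hypothesis and stops at a comparison with the oracle. To reach Theorem \ref{thm:gate} from there, one still has to bound the error of the score, pass from smoother-weighted norms to $L_2$ norms, and prove the oracle limit theorem. Both papers, of course, cover settings that we do not.

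The individual devices that we use have precedents. Conditioning on the training folds is the standard argument of Chernozhukov et al.\ (2018), which ZL also use. The product form of the mean of \eqref{eq:identity} is the familiar mixed bias property (Rotnitzky, Smucler and Robins, 2021). For known assignment probabilities, Wu and Gagnon-Bartsch (2018) exploit the fact that the two outcome predictions enter through a single combination. Applying a central limit theorem directly to kernel sums goes back at least to Parzen (1962) and Schuster (1972). Our contribution is to arrange these devices so that the six moments in Table \ref{tab:moments} and one Lindeberg condition are all that must be checked.

\section{Conclusion}\label{sec:conclusion}

The limit theorem for the cross-fitted GATE estimator follows from one identity for the score and a few moment calculations. The proof shows what each of the four rate conditions is for. It also shows that several of the original hypotheses can be dropped: the kernel need not be symmetric or differentiable, smoothness and positive density are needed only near the point of interest, and the errors of the outcome regressions may be unbounded. The argument is pointwise and uses a deterministic bandwidth. Uniform confidence bands and data-driven bandwidths require additional tools.

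\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. \textit{Journal of Business \& Economic Statistics} 33(4), 485--505.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econometrics Journal} 21(1), C1--C68.
\item Chernozhukov, V., Newey, W. K. and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \textit{Biometrika} 110(1), 257--264.
\item Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. \textit{Journal of Business \& Economic Statistics} 40(1), 313--327.
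\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica} 66(2), 315--331.
\item Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \textit{Electronic Journal of Statistics} 17(2), 3008--3049.
\item Lee, S., Okui, R. and Whang, Y.-J. (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. \textit{Journal of Applied Econometrics} 32(7), 1207--1225.
\item Pagan, A. and Ullah, A. (1999). \textit{Nonparametric Econometrics}. Cambridge University Press.
\item Parzen, E. (1962). On estimation of a probability density function and mode. \textit{Annals of Mathematical Statistics} 33(3), 1065--1076.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{Journal of the American Statistical Association} 89(427), 846--866.
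\item Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \textit{Biometrika} 108(1), 231--238.
\item Schuster, E. F. (1972). Joint asymptotic distribution of the estimated regression function at a finite number of distinct points. \textit{Annals of Mathematical Statistics} 43(1), 84--88.
\item Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \textit{Econometrics Journal} 24(2), 264--289.
\item van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item Wen, L., Dahabreh, I. J. and Chiu, Y.-H. (2026). Generalizing conditional average treatment effects from nested randomized trials to all trial-eligible individuals. arXiv:2605.14952.
\item Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. \textit{Evaluation Review} 42(4), 458--488.
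\item Zimmert, M. and Lechner, M. (2019). Nonparametric estimation of causal heterogeneity under high-dimensional confounding. arXiv:1908.08779.
\end{list}
\endgroup

\newpage
\appendix
\section{Proof of Theorem \ref{thm:gate}}\label{app:proof}

Whenever $\hat f(z)\ne0$,
\begin{align*}
\sqrt n\,\big(\hat\tau(z)-\tau(z)\big)=\frac{S+R}{\hat f(z)},\qquad
S=\frac1{\sqrt n}\sum_{i=1}^Nk_iV_i,\qquad
R=\frac1{\sqrt n}\sum_{i=1}^Nk_i(\hat\psi_i-\psi_i).
\end{align*}

\subsubsection*{Linear expansion}

\textit{The remainder.} Let $\psi^*$ be the score at a fixed $(p^*,m_0^*,m_1^*)\in\mathcal P\times\mathcal M_0\times\mathcal M_1$. In \eqref{eq:score}, first replace $p$ by $p^*$. This changes only the weight on $U$. The score is now affine in $m_1$ and $m_0$, with slopes $-(D-p^*)/p^*$ and $-(D-p^*)/(1-p^*)$. Replacing these two functions as well gives
\begin{align}\label{eq:identity}
\psi^*-\psi=aU+b\,(D-p^*),\qquad a=\alpha(p^*)-\alpha(p),\qquad b=\frac{m_1-m_1^*}{p^*}+\frac{m_0-m_0^*}{1-p^*}.
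\end{align}
Overlap gives $\|a\|_2\le\epsilon_p/c^2$ and $\|b\|_2\le(\epsilon_{m_0}+\epsilon_{m_1})/c$. The factor $a$ is a function of $(X,D)$, while $b$ and the bounded weight $k$ are functions of $X$. Thus $\E[kaU]=0$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\big|\E[k(\psi^*-\psi)]\big|=\big|\E[kb\,(p-p^*)]\big|\le C\epsilon_p(\epsilon_{m_0}+\epsilon_{m_1}).
\end{align*}
Since $\E[U^2|X,D]\le\E[U^2|X]/c\le C$ and $|D-p^*|\le1$, the same identity gives $\|k(\psi^*-\psi)\|_2\le C\epsilon_{\max}$.

Let $R_l$ be the part of $R$ that comes from fold $l$. Let $\mathcal F_l$ be the $\sigma$-field generated by the partition and the three functions learned for that fold. Given $\mathcal F_l$, the sum $R_l$ has at most $N$ independent and identically distributed terms. Its conditional second moment is its squared mean plus its variance. So, on the $\mathcal F_l$-measurable event that the three functions lie in $\mathcal P\times\mathcal M_0\times\mathcal M_1$,
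\begin{align*}
\E[R_l^2|\mathcal F_l]\le C\,\frac{N^2}{n}\,\epsilon_p^2(\epsilon_{m_0}+\epsilon_{m_1})^2+C\,\frac Nn\,\epsilon_{\max}^2=:\rho_N.
\end{align*}
Assumption \ref{ass:rates}(iii) and (iv) say that $\rho_N\to0$. By Markov's inequality, $\Pr(|R_l|>\eta)\le\rho_N/\eta^2+o(1)$ for every $\eta>0$. As $L$ is fixed, $R\to_p0$.

\textit{The denominator.} For $j\in\{1,2\}$ and integrable $G$, the substitution $Z=z+hu$ gives
\begin{align}\label{eq:subst}
\frac Nn\,\E[k^jG]=\int K(u)^j f(z+hu)\,\E[G|Z=z+hu]\,du.
\end{align}
Take $G=1$. Then $\E[\hat f(z)]\to f(z)$ by dominated convergence, and $\operatorname{Var}(\hat f(z))\le N\E[k^2]/n^2\le C/n\to0$. Hence $\hat f(z)\to_pf(z)>0$ and $R/\hat f(z)\to_p0$. This proves \eqref{eq:linear}.

\subsubsection*{Asymptotic normality}

We use the Lindeberg--Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). A sum of $N$ independent copies of $\xi=\xi_N$ converges in distribution to $\mathcal N(0,s^2)$ if
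\begin{align*}
N\E[\xi]\to0,\qquad N\E[\xi^2]\to s^2,\qquad N\E[\xi^2\ind\{|\xi|>\eta\}]\to0\quad\text{for every }\eta>0.
\end{align*}
We check these conditions for the summand $\xi=kV/\sqrt n$ of $S$. Note that $\tau$ and $v$ are bounded, by Assumption \ref{ass:mom}(i).

\textit{The mean.} Put $g(t)=f(z+t)\big(\tau(z+t)-\tau(z)\big)$, and let $q$ be its Taylor polynomial of degree $r-1$ at zero. Then $|g(t)-q(t)|\le C|t|^r$ for all $t$. For $z+t\in B$ this is Taylor's theorem. For other $t$ it holds because $|t|$ is bounded below, $g$ is bounded and $q$ has degree less than $r$. As $\int K(u)q(hu)\,du=q(0)=0$, equation \eqref{eq:subst} and Assumption \ref{ass:rates}(ii) give
\begin{align*}
\big|N\E[\xi]\big|=\sqrt n\,\left|\int K(u)\big(g(hu)-q(hu)\big)\,du\right|\le C\sqrt n\,h^r\to0.
\end{align*}

\textit{The second moments.} The event $|\xi|>\eta$ implies $|V|>M_N$, where $M_N=\eta\sqrt n/\|K\|_\infty\to\infty$. By \eqref{eq:subst},
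\begin{align*}
N\E[\xi^2]&=\int K(u)^2f(z+hu)\,v(z+hu)\,du\ \to\ f(z)v(z)\int K(u)^2\,du,\\
N\E[\xi^2\ind\{|\xi|>\eta\}]&\le\int K(u)^2f(z+hu)\,\E\big[V^2\ind\{|V|>M_N\}\big|Z=z+hu\big]\,du\ \to\ 0.
\end{align*}
In both lines the integrand converges pointwise by Assumption \ref{ass:mom}(ii) and is dominated by $CK(u)^2$.

Thus $S\to_d\mathcal N\big(0,f(z)v(z)\int K^2\big)$. Since $R\to_p0$ and $\hat f(z)\to_pf(z)$, Slutsky's lemma gives \eqref{eq:normal}.
\begin{flushright}
\textit{q.e.d.}
\end{flushright}

\section{Details on the assumptions}\label{app:ass}

We write ZL1--ZL8 for the eight assumptions of Theorem 1 in ZL. Our Assumption \ref{ass:id} collects ZL1--ZL4, and Assumption \ref{ass:rates} is ZL8. The supremum norm condition ZL7 is not needed.

\textit{Kernel and smoothness.} Parts 3 and 5 of ZL5 give Assumption \ref{ass:kernel}(i). Here order $r$ has its usual meaning, on which the bias bound of ZL also relies: the moments of degrees $1,\dots,r-1$ vanish and those of degree $r$ exist. Parts 1 and 4 give the required smoothness on a small ball around $z$. Part 2 bounds $\hat f$ away from zero on the support of $Z$. By part 5, $\hat f$ vanishes at infinity, so this support is compact and the continuous density $f$ is bounded on it. Our proof that $\hat f(z)\to_pf(z)$ does not use positivity, so part 2 also gives $f(z)>0$.

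\textit{Second moments.} ZL6 bounds the two quantities
\begin{align*}
\E[(DY-m_1)^2|X]&=\E[DU^2|X]+(1-p)m_1^2,\\
\E[((1-D)Y-m_0)^2|X]&=\E[(1-D)U^2|X]+p\,m_0^2.
\end{align*}
Together with overlap, it therefore bounds $\E[U^2|X]$, $m_0$, $m_1$ and $\E[\psi^2|X]$. This gives Assumption \ref{ass:mom}(i).

\textit{The unlisted conditions.} ZL use Assumption \ref{ass:overlap} when they bound $1/(pp^*)$ by $c^{-2}$, and likewise for the untreated, in the analysis of their term $iib$. For asymptotic normality they appeal to higher moments in order to apply Lyapunov's theorem, and they evaluate the limit variance at $z$. Assumption \ref{ass:mom}(ii) states the continuity used in the latter step. Its second half is weaker than the usual moment condition for the former: if $\E[|V|^{2+\delta}|Z=t]\le C$ on $B$ for some $\delta>0$, then the supremum in Assumption \ref{ass:mom}(ii) is at most $CM^{-\delta}$.

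\end{document}
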